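\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{\bf Aggregation of Random Discount Factors: Restricted Domains and the Stability of Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper studies a planner who separately aggregates individuals' distributions over finitely many discount factors and their nonatomic tie-breakers. \citet{Ma} showed that the first aggregation is dictatorial if a unanimity condition on choice probabilities holds exactly on the unrestricted domain. We allow an error $\eps$ in the condition. We also allow arbitrary sets of admissible distributions and tie-breakers, common to all individuals and with at least two elements each. For every such domain we determine, up to absolute constants, the threshold below which the error forces near-dictatorship and the distance from dictatorship that it then permits. With no error, the only rules are dictatorships and, when both sets are collinear and one has exactly two elements, median rules. On the unrestricted domain and for $\eps<1/3$, the largest distance from dictatorship is exactly $\eps/(1-\eps)$, and menus of three projects suffice for this bound.
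\end{abstract}

\section{Introduction}\label{sec:intro}

Many public projects deliver their benefits long after their costs have been paid. A city builds a sea wall, a state reforms its pensions, and a group of countries agrees to cut emissions. The verdict on such a project turns on the discount factor, about which the parties are both unsure and divided. If each party reports a probability distribution over discount factors, which distribution should society use?

\citet{Ma} approaches this question through ex post choices. An individual draws a discount factor, picks the best project from a menu, and settles ties by a second draw from another distribution, called his tie-breaker. The planner aggregates the first distributions by one function and the tie-breakers by another. She respects unanimity: a project that everyone chooses at least half of the time is one that she chooses at least half of the time, and likewise for less than half. Ma's Theorem~3.1 says that if all distributions and tie-breakers are admissible, the planner must copy the distribution of a fixed individual. If everyone uses the same tie-breaker, on the other hand, she may take any weighted average.

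Consider, for example, a committee whose members have similar views on discounting and break ties in nearly the same way. Suppose it would accept a choice probability of $0.49$ where unanimity calls for $0.5$. The dictatorship theorem does not apply, as it needs exact unanimity on the whole domain. The case for averaging does not apply either, as the tie-breakers differ. How much disagreement produces a dictator, and how much unanimity must be given up to remove him?

We answer both questions when all individuals draw their distributions from one set and their tie-breakers from another. The two sets are arbitrary, with total variation diameters $a>0$ and $b>0$. The planner need only give probability $(1-\eps)/2$ to a project that every individual chooses with probability at least $1/2$. Our main result, Theorem~\ref{thm:main}, identifies a number $\theta$, computed from the pairs and triples in the two sets, with the following properties. If $\eps<\theta/200$, then at every profile the planner's distribution is within $2\eps/b$, and her tie-breaker within $2\eps/a$, of those of one fixed individual. These bounds are optimal up to a factor of eight. At $\eps=8\theta$, by contrast, there is a rule far from every dictatorship. The constants do not depend on the domain, the number of individuals, or the number of discount factors.

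Two further theorems give exact answers. Theorem~\ref{thm:exact} lists all rules that satisfy the condition with no error. They are dictatorial in both components unless both sets are collinear and one of them has exactly two elements, in which case they are the median rules. Thus, if all distributions over three or more discount factors are admissible, any two distinct tie-breakers already produce a dictator. Theorem~\ref{thm:sharp} returns to the unrestricted domain and finds the best possible bound, $\eps/(1-\eps)$, for $\eps<1/3$. It needs only menus of three projects, and two do not suffice. Each of the three theorems contains Ma's dictatorship theorem. We also revisit Ma's characterization of averaging under a common tie-breaker. It holds without smoothness when there are at least three discount factors, but fails when there are two.

The paper is related to two strands of literature. The first concerns Paretian aggregation of beliefs and of random choice. \citet{HZ} prove that separate aggregation of beliefs and utilities makes the former dictatorial, and Ma's proof rests on a lemma of theirs. \citet{Mongin} gives single-profile impossibility results, and \citet{Nehring} studies a similar conflict for binary judgments. \citet{EV} show that a Pareto condition on random expected utility choices places the planner in the convex hull of the individuals. Median rules go back to \citet{Black} and \citet{Moulin}, and \citet{HL} derive them for deterministic discount rates from different axioms. Our addition is to identify the domains on which separate aggregation of discount factors and tie-breakers leaves room for such rules.

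The second strand concerns the stability of aggregation theorems. \citet{Kalai}, \citet{Mossel} and \citet{Filmus} obtain near-dictatorship when a consistency requirement fails on a small fraction of profiles. Here the requirement may fail by a small amount at every profile, and the conclusion also holds at every profile. The closest notion of error is that of \citet{Nascimento}. He shows that, at a single profile, approximate Pareto conditions are equivalent to approximate utilitarianism, and observes that they can avoid a probability dictator when tastes are close. Our single-profile Lemma~\ref{lem:dual} is a counterpart of his duality and of the result of Echenique and Valenzuela-Stookey. Our theorems concern what happens across profiles.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the main results, and Section~\ref{sec:compare} compares dictatorship with averaging. The proofs are in the Appendix.

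\section{Problem Formulation and Approximate Unanimity}\label{sec:model}

There are $N\geq2$ individuals and $M\geq2$ discount factors $\beta_1>\cdots>\beta_M$ in $[0,1]$. A project is a nonnegative summable sequence $x=(x_0,x_1,\ldots)$, and its value at $\beta$ is $\sum_t\beta^tx_t$. A menu $D$ is a nonempty finite set of projects, and $C(D,\beta)$ is the set of its members with the highest value at $\beta$.

Let $\Delta$ be the set of probability distributions on $\{1,\ldots,M\}$, and let $e_m$ be the point mass at $m$. Let $\Omega$ be the set of nonatomic Borel probability measures on $[0,1]$. As in \citet{Ma}, who adapts the tie-breakers of \citet{GP}, an agent with distribution $P\in\Delta$ and tie-breaker $\upsilon\in\Omega$ chooses $x$ from $D$ with probability
\begin{equation}\label{eq:rcr}
\rho(x,D)=\sum_{m=1}^M P_m\,\upsilon\{\gamma: x\in C(C(D,\beta_m),\gamma)\}.
\end{equation}
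Two distinct projects have equal value at only countably many $\gamma$, so these probabilities sum to one.

A \emph{domain} is a pair of sets $\Delta_0\subseteq\Delta$ and $\Omega_0\subseteq\Omega$, each with at least two elements. It is \emph{unrestricted} if it equals $(\Delta,\Omega)$. A \emph{rule} is any pair of functions
\[
F:\Delta_0^N\to\Delta,\qquad G:\Omega_0^N\to\Omega .
\]
A \emph{situation} consists of profiles $\bP=(P^1,\ldots,P^N)\in\Delta_0^N$ and $\Phi=(\upsilon^1,\ldots,\upsilon^N)\in\Omega_0^N$. In it the planner uses $P^0=F(\bP)$ and $\upsilon^0=G(\Phi)$. Write $\rho_n$ for the choice probabilities of $(P^n,\upsilon^n)$, $n=0,\ldots,N$.

For $\eps\geq0$, a rule is \emph{$\eps$-unanimous} if in every situation, for every menu $D$ and every $x\in D$,
\begin{equation}\label{eq:U}
\rho_n(x,D)\geq\frac12,\ \ n=1,\ldots,N\quad\Longrightarrow\quad\rho_0(x,D)\geq\frac{1-\eps}{2}.
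\end{equation}
For $\eps=0$ this is the first of the two implications in Ma's unanimity condition. We impose neither the second implication nor Ma's assumption that $F(P,\ldots,P)=P$.

Let $\|\xi\|$ be the total variation norm of a signed measure, so that probability measures have norm one and $\|\xi\times\zeta\|=\|\xi\|\,\|\zeta\|$. The distance between two probability measures is
\[
d(\mu,\nu)=\tfrac12\|\mu-\nu\|=\max_A\,(\mu(A)-\nu(A))\in[0,1].
\]
We measure how far a rule departs from individual $n$ by
\[
\delta_n(F)=\sup_{\bP}d(F(\bP),P^n),\qquad\delta_n(G)=\sup_{\Phi}d(G(\Phi),\upsilon^n).
\]
The rule is \emph{dictatorial} if $\delta_n(F)=\delta_n(G)=0$ for some $n$. It is \emph{linear} if $F(\bP)=\sum_n\lambda_nP^n$ and $G(\Phi)=\sum_n\lambda_n\upsilon^n$ for fixed weights $\lambda$. Throughout, weights are nonnegative and sum to one.

\section{The Ex post Approach on General Domains}\label{sec:results}

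Which features of a domain matter? The first two are the diameters
\[
a=\sup_{P,Q\in\Delta_0}d(P,Q),\qquad b=\sup_{u,v\in\Omega_0}d(u,v).
\]
The others concern triples of probability measures. The \emph{spread} of a triple is the smallest of its three pairwise distances. Its \emph{height} is the smallest distance from one member to the segment joining the other two. A member attaining that distance is a \emph{middle member}. For a set $K$, let $s(K)$ and $h(K)$ be the suprema of the spread and the height over triples in $K$. Then $s(K)=0$ exactly when $K$ has at most two elements, and $h(K)=0$ exactly when $K$ is collinear. Put $\theta=ab$ if $N=2$, and
\begin{equation}\label{eq:theta}
\theta=\min\Big\{ab,\ \ h(\Delta_0)+h(\Omega_0)+\min\{b\,s(\Delta_0),\,a\,s(\Omega_0)\}\Big\}\quad\text{if }N\geq3.
\end{equation}

\begin{theorem}\label{thm:main}
The following hold on every domain.
\begin{enumerate}
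\item[(i)] If $(F,G)$ is $\eps$-unanimous and $\eps<\theta/200$, then for some individual $n$,
\[
\delta_n(F)\leq\frac{2\eps}{b}\quad\text{and}\quad\delta_n(G)\leq\frac{2\eps}{a}.
\]
\item[(ii)] For each $\eps\in[0,ab]$ there is an $\eps$-unanimous rule with $\delta_n(F)\geq\eps/(4b)$ and $\delta_n(G)\geq\eps/(4a)$ for all $n$.
\item[(iii)] There is an $8\theta$-unanimous rule with $\delta_n(F)\geq a/2$ and $\delta_n(G)\geq b/2$ for all $n$.
\end{enumerate}
\end{theorem}

The bounds in (i) are below $a/100$ and $b/100$, so (i) and (iii) locate the breakdown of near-dictatorship at an error of order $\theta$. We have not tried to optimize the numerical constants.

To see the idea, suppose that a coalition shares a distribution $P$ and everyone outside it shares a tie-breaker $v$. We show that
\[
d(P^0,P)\,d(\upsilon^0,v)\leq\eps .
\]
The planner can therefore depart substantially from the coalition on discounting, or from its complement on tie-breaking, but cannot do both. Because the two aggregations are separate, one of the two sides is then nearly decisive on both issues. If no individual is nearly decisive, society splits into three groups of which any two prevail. The second entry of \eqref{eq:theta} measures the error that such a majority arrangement must incur.

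That error can be zero. Call a family $\mathcal W$ of coalitions a \emph{majority system} if it is closed under taking supersets and contains exactly one of $S$ and $S^c$ for every $S\subseteq\{1,\ldots,N\}$. The \emph{$\mathcal W$-median} of collinear points $z^1,\ldots,z^N$ is the unique point of
\[
\bigcap_{S\in\mathcal W}\conv\{z^n:n\in S\}.
\]
Simple majority with $N$ odd gives the ordinary median. The coalitions containing a given individual give his dictatorship.

\begin{theorem}\label{thm:exact}
If $\Delta_0$ and $\Omega_0$ are both collinear and one of them has exactly two elements, then a rule is $0$-unanimous if and only if $F$ and $G$ are the $\mathcal W$-medians for one and the same majority system $\mathcal W$. On every other domain, a rule is $0$-unanimous if and only if it is dictatorial.
\end{theorem}

Take $\Delta_0=\Delta$, as Ma does. For $M\geq3$, any two distinct tie-breakers force dictatorship, however close they are. For $M=2$ and $N\geq3$, any three force it and no two do.

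On the unrestricted domain we can determine the bound exactly.

\begin{theorem}\label{thm:sharp}
Let the domain be unrestricted.
\begin{enumerate}
\item[(i)] Suppose that either $\eps<1/3$ and \eqref{eq:U} holds in all situations for menus of at most three projects, or $\eps<1/2$, $M\geq3$ and the rule is $\eps$-unanimous. Then for some individual $n$,
\[
\delta_n(F)\leq\frac{\eps}{1-\eps}\quad\text{and}\quad\delta_n(G)\leq\frac{\eps}{1-\eps}.
\]
\item[(ii)] For each $\eps\leq1/2$ there is an $\eps$-unanimous rule with $\min_n\delta_n(F)=\eps/(1-\eps)$, and one with $\min_n\delta_n(G)=\eps/(1-\eps)$.
\item[(iii)] If $M=2$ and $N\geq3$, there is a $1/3$-unanimous rule with $\delta_n(F)=1$ for all $n$.
\item[(iv)] There is a rule that satisfies \eqref{eq:U} with $\eps=0$ for all menus of at most two projects and has $\delta_n(F)>0$ for all $n$.
\end{enumerate}
\end{theorem}

Parts (ii)--(iv) show that the bound is attained, that the cutoff $1/3$ cannot be raised in general, and that the menu size cannot be lowered. Ma's argument uses menus of at least $M+1$ projects.

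There remains the case of a single admissible tie-breaker, which our definition of a domain excludes. Call $F:\Delta^N\to\Delta$ \emph{separable} if $F(\bP)=\sum_nf_n(P^n)$ for some functions $f_n:\Delta\to\mathbb R^M$. No regularity is required of the $f_n$. Ma's Assumption~3.3, that $F$ is smooth with zero cross partial derivatives between individuals, implies separability.

\begin{proposition}\label{prop:linear}
Suppose the individuals and the planner use the same tie-breaker, and let $F:\Delta^N\to\Delta$ be separable. Then \eqref{eq:U} holds with $\eps=0$ for all profiles and menus if and only if
\begin{enumerate}
\item[(i)] when $M\geq3$: $F(\bP)=\sum_n\lambda_nP^n$ for fixed weights $\lambda$;
\item[(ii)] when $M=2$: $F_1(\bP)=\sum_n\phi_n(P^n_1)$ for nondecreasing functions $\phi_n$ with $\sum_n\phi_n(p)=p$ on $[0,1]$.
\end{enumerate}
\end{proposition}

Part (i) is Theorem~3.2 of \citet{Ma} without smoothness. Part (ii) shows that that theorem, which is stated for $M\geq2$, needs $M\geq3$. The choice $\phi_1(p)=p^2/2$, $\phi_2(p)=p-p^2/2$ and $\phi_n=0$ for $n>2$ meets all its hypotheses and is not linear.

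\section{Comparison of the Dictatorial and the Linear Rules}\label{sec:compare}

How much unanimity does averaging sacrifice? By \eqref{eq:cov} below, the linear rule with weights $\lambda$ is $\eps$-unanimous for
\begin{equation}\label{eq:linerr}
\eps=2ab\Big(1-\sum_n\lambda_n^2\Big).
\end{equation}
Let $\Delta_0=\Delta$ and $M\geq3$, so that $a=h(\Delta)=1$ and $\theta=b$. An error of $2b$ then admits every linear rule, while an error below $b/200$ keeps $F$ within $2\eps/b$ of a dictatorship. The passage from Ma's negative result to the positive one is thus governed by the ratio $\eps/b$.

These distances carry over to the assessment of projects. A rank-dependent planner with distribution $P$ and probability weighting function $w$ discounts date $t$ by
\[
\beta_M^t+\sum_{m=1}^{M-1}w(P_1+\cdots+P_m)(\beta_m^t-\beta_{m+1}^t).
\]
Let $\omega$ be the modulus of continuity of $w$. Replacing $P^0$ by $P^n$ changes this expression by at most $\omega(\delta_n(F))(\beta_1^t-\beta_M^t)$. When $\delta_n(F)$ is small, the other individuals therefore have little absolute effect on the social discount factor at any date.

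Suppose instead that society insists on equal treatment. Call $F$ \emph{anonymous} if it is invariant under permutations of its arguments.

\begin{proposition}\label{prop:anon}
Let the domain be unrestricted. If $(F,G)$ is $\eps$-unanimous and $F$ is anonymous, then $\eps\geq1-\lceil N/M\rceil/N$. The linear rule with equal weights is $\eps$-unanimous for $\eps=1-1/\min\{M,N\}$.
\end{proposition}

The two bounds agree when $N\leq M$ or $M$ divides $N$. In those cases equal weighting is optimal among anonymous rules, even though the tie-breakers differ. It gives probability at least $1/(2\min\{M,N\})$ to any project that everyone chooses at least half of the time, and no anonymous rule guarantees more.

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

Write $\mu_n=P^n\times\upsilon^n$ for the product measure on $\{1,\ldots,M\}\times[0,1]$, and $\mu(g)=\int g\,d\mu$. The \emph{sections} of a function $g$ on this space are the functions $g(m,\cdot)$.

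We use the following form of Lyapunov's convexity theorem \citep{DWW}. Given finitely many finite nonatomic measures and a measurable $f$ with values in $[0,1]$, there is a measurable set $A$ such that $\nu(A)=\nu(f)$ for each of the measures $\nu$.

The first lemma extends Ma's device of building projects from polynomials with prescribed roots.

\begin{lemma}\label{lem:menu}
Let $T_1,\ldots,T_k$ be a partition of $\{1,\ldots,M\}$ into nonempty sets. Let $A_1,\ldots,A_k\subseteq[0,1]$ be Borel sets, $\nu$ a finite nonatomic Borel measure, and $\eta>0$. There are a menu $D$ of $k+1$ projects and an $x\in D$ such that, whenever $m\in T_j$, the set $\{\gamma:x\in C(C(D,\beta_m),\gamma)\}$ differs from $A_j$ by a set of $\nu$-measure less than $\eta$.
\end{lemma}

\begin{proof}
Approximate $[0,1]\setminus A_j$ to within $\nu$-measure less than $\eta$ by a finite union $U_j$ of intervals. As $\nu$ is nonatomic, we may take the intervals to be closed, nondegenerate and pairwise disjoint, and to contain none of $\beta_1,\ldots,\beta_M$. Define
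\[
p_j(z)=\prod_{m\in T_j}(z-\beta_m)^2\prod_{[l,r]}(z-l)(z-r),
\]
where the second product runs over the intervals of $U_j$. Then $p_j$ is negative exactly on the open intervals $(l,r)$. Moreover, $p_j(\beta_m)=0$ for $m\in T_j$ and $p_j(\beta_m)>0$ for $m\notin T_j$.

Take a finitely supported project $x$ that dominates the coefficient sequence of every $p_j$, and let $y^j$ be $x$ minus that sequence. The projects in $D=\{x,y^1,\ldots,y^k\}$ are distinct, and the value of $x$ at $z$ exceeds that of $y^j$ by $p_j(z)$. For $m\in T_j$ we get $C(D,\beta_m)=\{x,y^j\}$. The set in the statement is therefore $\{p_j\geq0\}$, which is $[0,1]\setminus U_j$ up to finitely many points.
\end{proof}

\begin{lemma}\label{lem:dual}
Fix $(P^n,\upsilon^n)\in\Delta\times\Omega$, $n=0,\ldots,N$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:U} holds for all menus.
\item[(b)] If $g$ is measurable, $|g|\leq1$ and $\mu_n(g)\geq0$ for $n=1,\ldots,N$, then $\mu_0(g)\geq-\eps$.
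\item[(c)] There are $c_1,\ldots,c_N\geq0$ with $\|\mu_0-\sum_nc_n\mu_n\|\leq\eps$.
\end{enumerate}
They imply that for some weights $\lambda$,
\begin{equation}\label{eq:hull}
d\Big(\mu_0,\sum_n\lambda_n\mu_n\Big)\leq\eps .
\end{equation}
If \eqref{eq:U} holds for menus of at most three projects, then (b) holds for all $g$ with at most two distinct sections.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $g$ be as in (b), with $k$ distinct sections, and partition $\{1,\ldots,M\}$ into $T_1,\ldots,T_k$ accordingly. For $\tau\in(0,1)$ put $f=(1+\tau+(1-\tau)g)/2$. Then $0\leq f\leq1$, and $\mu_n(f)\geq(1+\tau)/2$ for $n\geq1$. Lyapunov's theorem gives sets $A_j$ with $\upsilon^n(A_j)=\upsilon^n(f(m,\cdot))$ for $m\in T_j$ and $n=0,\ldots,N$.

Apply Lemma~\ref{lem:menu} with $\nu=\upsilon^0+\cdots+\upsilon^N$ and $\eta=\tau/2$. By \eqref{eq:rcr}, $|\rho_n(x,D)-\mu_n(f)|<\tau/2$ for $n=0,\ldots,N$. Every individual thus chooses $x$ with probability above $1/2$, and \eqref{eq:U} gives $\mu_0(f)+\tau/2\geq(1-\eps)/2$. Letting $\tau\to0$ yields $\mu_0(g)\geq-\eps$. Since $D$ has $k+1$ projects, this also proves the last sentence of the lemma.

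(b)$\Rightarrow$(c). Regard the measures as elements of $L^1(\mu_0+\cdots+\mu_N)$. The convex cone generated by $\mu_1,\ldots,\mu_N$ is closed and finite dimensional, so its norm distance $r$ from $\mu_0$ is attained. If $r>0$, separate the cone from the open ball of radius $r$ about $\mu_0$. This gives a $g$ with $|g|\leq1$ whose integral is nonnegative on the cone and for which $\mu_0(g)\leq-r$. Hence $r\leq\eps$.

(c)$\Rightarrow$(a). By \eqref{eq:rcr}, $\rho_n(x,D)=\mu_n(E)$ for an event $E$ that does not depend on $n$. Integrating $2\one_E-1$ gives $2\rho_0(x,D)-1\geq\sum_nc_n(2\rho_n(x,D)-1)-\eps$.

Finally, in (c) the sum $c=\sum_nc_n$ satisfies $|c-1|\leq\eps$. If $c>0$, the weights $\lambda_n=c_n/c$ give $\|\mu_0-\sum_n\lambda_n\mu_n\|\leq2\eps$. If $c=0$, then $\eps\geq1$ and any weights satisfy \eqref{eq:hull}.
\end{proof}

\begin{lemma}\label{lem:product}
Suppose \eqref{eq:U} holds in a situation for menus of at most three projects. If $P^n=P$ for all $n\in S$ and $\upsilon^n=v$ for all $n\in S^c$, then $d(P^0,P)\,d(\upsilon^0,v)\leq\eps$.
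\end{lemma}

\begin{proof}
Choose $T$ and $A$ with $P^0(T)-P(T)=d(P^0,P)$ and $\upsilon^0(A)-v(A)=d(\upsilon^0,v)$. The function
\[
g(m,\gamma)=-(\one_T(m)-P(T))(\one_A(\gamma)-v(A))
\]
has at most two distinct sections and satisfies $|g|\leq1$. Also $\mu_n(g)=0$ for $n\geq1$, and $\mu_0(g)=-d(P^0,P)\,d(\upsilon^0,v)$. Apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part (i).} Put $\kappa=\eps/(ab)$. Then $\kappa<1/200$, $\eps\leq\kappa a$ and $\eps\leq\kappa b$.

\medskip\noindent\emph{Step 1: decisive coalitions.} We use decisive coalitions in the manner of \citet{Arrow}. For a nonempty coalition $S$, let
\[
\alpha_F(S)=\sup\{d(F(\bP),P):P\in\Delta_0,\ \bP\in\Delta_0^N,\ P^n=P\text{ for all }n\in S\},
\]
and define $\alpha_G(S)$ in the same way. Call $S$ \emph{decisive} if $\alpha_F(S)\leq2\kappa a$ and $\alpha_G(S)\leq2\kappa b$. Part (i) asserts that some singleton is decisive.

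For nonempty proper $S$, Lemma~\ref{lem:product} gives
\[
\alpha_F(S)\,\alpha_G(S^c)\leq\eps,\qquad\alpha_F(S^c)\,\alpha_G(S)\leq\eps,
\]
because the two profiles in a situation can be chosen independently. The triangle inequality, applied to profiles that are constant on $S$ and on $S^c$, gives
\begin{equation}\label{eq:sum}
\alpha_F(S)+\alpha_F(S^c)\geq a,\qquad\alpha_G(S)+\alpha_G(S^c)\geq b .
\end{equation}
Exchanging $S$ and $S^c$ if necessary, assume $\alpha_F(S^c)\geq a/2$. Then $\alpha_G(S)\leq2\kappa b\leq b/2$. Hence $\alpha_G(S^c)\geq b/2$, and so $\alpha_F(S)\leq2\kappa a$. Thus one of $S$ and $S^c$ is decisive. This argument uses only $\kappa\leq1/4$, and it settles the case $N=2$.

Let $N\geq3$, and suppose that no singleton is decisive. Take a minimal decisive coalition, which is proper. Split it into nonempty sets $S_1$ and $S_2$, and let $S_3$ be its complement. By minimality $S_1$ and $S_2$ are not decisive, so their complements are. The union of any two of $S_1,S_2,S_3$ is therefore decisive.

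Restrict the rule to profiles that are constant on each $S_i$. This gives an $\eps$-unanimous rule for three individuals in which every pair is decisive. In Steps 2 and 3 we work with this rule and show that $\theta\leq130\eps$, contrary to $\eps<\theta/200$.

\medskip\noindent\emph{Step 2: the planner is near a middle member.} Fix $(P^1,P^2,P^3)\in\Delta_0^3$ and an individual $i$. Give $i$ the tie-breaker $v$ and the other two the tie-breaker $u$. Take $\lambda$ as in \eqref{eq:hull}. Passing to marginals,
\[
d\Big(P^0,\sum_n\lambda_nP^n\Big)\leq\eps,\qquad d\big(\upsilon^0,u+\lambda_i(v-u)\big)\leq\eps .
\]
Decisiveness gives $d(\upsilon^0,u)\leq2\kappa b$, so $\lambda_i\,d(u,v)\leq3\kappa b$. Now $P^0$ does not depend on $(u,v)$. Letting $d(u,v)\to b$ and taking a convergent subsequence of weights, we obtain weights $\lambda^i$ with
\begin{equation}\label{eq:weights}
d\Big(P^0,\sum_n\lambda^i_nP^n\Big)\leq\eps,\qquad\lambda^i_i\leq3\kappa\qquad(i=1,2,3).
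\end{equation}

Choose $j\in\{2,3\}$ with $\lambda^1_j\geq(1-3\kappa)/2$, and put $c=\lambda^1-\lambda^j$. Then
\[
\sum_nc_n=0,\qquad c_j\geq\frac{1-9\kappa}{2}\geq\frac25,\qquad\frac12\Big\|\sum_nc_nP^n\Big\|\leq2\eps .
\]
Let $c_k$ have the largest absolute value. The other two coordinates are zero or of the opposite sign. Hence $\sum_nc_nP^n=c_k(P^k-R)$ for some $R$ on the segment joining the other two members, and $d(P^k,R)\leq5\eps$. The triple was arbitrary, and the same argument applies with distributions and tie-breakers exchanged. Therefore
\begin{equation}\label{eq:height}
h(\Delta_0)\leq5\eps,\qquad h(\Omega_0)\leq5\eps .
\end{equation}

By \eqref{eq:weights}, $P^0$ is within $\eps+3\kappa a\leq4\kappa a$ of each of the three segments joining two members of the triple. Suppose, say, that $P^1$ is a middle member, and choose $\tilde P\in[P^2,P^3]$ with $d(P^1,\tilde P)\leq5\kappa a$. Then $P^0$ is within $9\kappa a$ of a point of $[P^2,\tilde P]$ and of a point of $[\tilde P,P^3]$. Since $\tilde P$ lies between these two points and balls are convex, $d(P^0,\tilde P)\leq9\kappa a$. Tie-breakers are treated in the same way. At every profile, in any order, we thus have
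\begin{equation}\label{eq:middle}
d(P^0,P^i)\leq14\kappa a,\qquad d(\upsilon^0,\upsilon^j)\leq14\kappa b
\end{equation}
whenever $P^i$ and $\upsilon^j$ are middle members.

\medskip\noindent\emph{Step 3: the two middle members can belong to different individuals.} Put
\[
\sigma=\min\{s(\Delta_0)/a,\ s(\Omega_0)/b\}\leq1 .
\]
We claim that $\sigma\leq120\kappa$. Assume $\sigma>0$ and fix $\tau\in(0,1)$.

Choose $P,Q\in\Delta_0$ with $d(P,Q)\geq\tau a$, and a triple in $\Delta_0$ with spread at least $\tau\sigma a$. Each of the open balls of radius $\tau\sigma a/2$ about $P$ and $Q$ contains at most one member of that triple, so some member $R$ lies in neither. The triple $(P,Q,R)$ has spread at least $\tau\sigma a/2$, and each of its members is at distance at least $\tau a/2$ from one of the others. We can therefore order it as $(P^1,P^2,P^3)$ so that $P^1$ is a middle member and
\[
d(P^3,P^1)\geq\tau a/2,\qquad d(P^2,P^1)\geq\tau\sigma a/2 .
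\]
In the same way, choose $(\upsilon^1,\upsilon^2,\upsilon^3)\in\Omega_0^3$ so that $\upsilon^2$ is a middle member and
\[
d(\upsilon^3,\upsilon^2)\geq\tau b/2,\qquad d(\upsilon^1,\upsilon^2)\geq\tau\sigma b/2 .
\]

Take $\lambda$ as in \eqref{eq:hull} for this situation. Choose $T$ and $A$ with $P^3(T)-P^1(T)=d(P^3,P^1)$ and $\upsilon^3(A)-\upsilon^2(A)=d(\upsilon^3,\upsilon^2)$, and put
\[
g(m,\gamma)=(\one_T(m)-P^1(T))(\one_A(\gamma)-\upsilon^2(A)).
\]
Then $\mu_1(g)=\mu_2(g)=0$ and $\mu_3(g)\geq\tau^2ab/4$. By \eqref{eq:middle}, $|\mu_0(g)|\leq196\kappa^2ab\leq\eps$. Since $|g|\leq1$, \eqref{eq:hull} gives $\lambda_3\mu_3(g)\leq3\eps$, and so
\[
\lambda_3\leq12\kappa/\tau^2 .
\]
The first marginal of \eqref{eq:hull}, together with \eqref{eq:middle}, gives
\[
\tfrac12\|\lambda_2(P^2-P^1)+\lambda_3(P^3-P^1)\|\leq15\kappa a .
\]
Hence $\lambda_2\tau\sigma a/2\leq15\kappa a+\lambda_3a\leq27\kappa a/\tau^2$, that is, $\lambda_2\sigma\leq54\kappa/\tau^3$. The second marginal likewise gives $\lambda_1\sigma\leq54\kappa/\tau^3$. Adding the three estimates,
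\[
\sigma=(\lambda_1+\lambda_2+\lambda_3)\sigma\leq120\kappa/\tau^3 .
\]
Letting $\tau\to1$ proves the claim. By \eqref{eq:theta} and \eqref{eq:height}, $\theta\leq10\eps+\sigma ab\leq130\eps$, which is the desired contradiction.

\medskip\noindent\textbf{Part (ii).} For the linear rule with weights $\lambda$,
\begin{equation}\label{eq:cov}
\sum_n\lambda_n\mu_n-\mu_0=\frac12\sum_{n\neq k}\lambda_n\lambda_k\,(P^n-P^k)\times(\upsilon^n-\upsilon^k).
\end{equation}
Each product has norm at most $4ab$, so Lemma~\ref{lem:dual} gives \eqref{eq:linerr}. Take $\lambda=(1-t,t,0,\ldots,0)$ with $t\leq1/2$. The rule is $4t(1-t)ab$-unanimous. Profiles in which everyone but $n$ agrees show that $\delta_n(F)\geq(1-\lambda_n)a\geq ta$, and likewise $\delta_n(G)\geq tb$. Now put $t=\eps/(4ab)$.

\medskip\noindent\textbf{Part (iii).} If $\theta=ab$, use the preceding rule with $t=1/2$. Otherwise $N\geq3$ and $\theta=H+L$, where
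\[
H=h(\Delta_0)+h(\Omega_0),\qquad L=\min\{b\,s(\Delta_0),\,a\,s(\Omega_0)\}.
\]
Let $F$ select the first middle member of $(P^1,P^2,P^3)$, and let $G$ select the first middle member of $(\upsilon^1,\upsilon^2,\upsilon^3)$. When everyone but $n$ agrees, the rule follows the others. Hence $\delta_n(F)=a$ and $\delta_n(G)=b$ for all $n$.

It remains to verify Lemma~\ref{lem:dual}(c) with $\eps=8\theta$. If $F$ and $G$ select the same individual $i$, then $\mu_0=\mu_i$. Otherwise, relabel so that $\mu_0=P^1\times\upsilon^2$. Choose $p,q\in[0,1]$ such that
\[
\tilde P=(1-p)P^2+pP^3,\qquad\tilde\upsilon=(1-q)\upsilon^1+q\upsilon^3
\]
satisfy $d(P^1,\tilde P)\leq h(\Delta_0)$ and $d(\upsilon^2,\tilde\upsilon)\leq h(\Omega_0)$. Let $(\lambda_1,\lambda_2,\lambda_3)$ be the weights proportional to $(p(1-q),\,q(1-p),\,pq)$, or $(1,0,0)$ if $p=q=0$. Then
\begin{equation}\label{eq:balance}
\lambda_2(P^2-\tilde P)+\lambda_3(P^3-\tilde P)=0,\qquad\lambda_1(\upsilon^1-\tilde\upsilon)+\lambda_3(\upsilon^3-\tilde\upsilon)=0 .
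\end{equation}
Let $\tilde\mu_n$ be $\mu_n$ with $P^1$ replaced by $\tilde P$ and $\upsilon^2$ by $\tilde\upsilon$, so that $\tilde\mu_0=\tilde P\times\tilde\upsilon$. Then $\|\mu_n-\tilde\mu_n\|\leq2H$ for $n=0,\ldots,3$. Expanding about $\tilde\mu_0$ and using \eqref{eq:balance},
\[
\sum_{n=1}^3\lambda_n\tilde\mu_n-\tilde\mu_0=\lambda_3(P^3-\tilde P)\times(\upsilon^3-\tilde\upsilon).
\]
Again by \eqref{eq:balance},
\[
\lambda_3\,d(P^3,\tilde P)\leq\min\{d(P^2,\tilde P),\,d(P^3,\tilde P)\}\leq s(\Delta_0)+h(\Delta_0).
\]
For the last inequality, note that some pair of the triple is at distance at most $s(\Delta_0)$. If that pair contains $P^1$, use the triangle inequality. If not, use $\tilde P\in[P^2,P^3]$. Similarly $\lambda_3\,d(\upsilon^3,\tilde\upsilon)\leq s(\Omega_0)+h(\Omega_0)$.

As $d(P^3,\tilde P)\leq a\leq1$ and $d(\upsilon^3,\tilde\upsilon)\leq b\leq1$, it follows that $\|\sum_n\lambda_n\tilde\mu_n-\tilde\mu_0\|\leq4L+4H$. Therefore $\|\mu_0-\sum_n\lambda_n\mu_n\|\leq4L+8H\leq8\theta$. \qed

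\subsection{Proof of Theorem~\ref{thm:exact}}

We first check that $\mathcal W$-medians are well defined. Any two members of a majority system intersect. The intervals $\conv\{z^n:n\in S\}$, $S\in\mathcal W$, therefore intersect pairwise and have a common point. Suppose they had two, $z<z'$, and take $c$ strictly between them. One of $\{n:z^n\leq c\}$ and $\{n:z^n>c\}$ is in $\mathcal W$, and its interval misses $z'$ or $z$, a contradiction.

Dictatorial rules are $0$-unanimous. Outside the case described in the first sentence of the theorem we have $\theta>0$, so Theorem~\ref{thm:main}(i) with $\eps=0$ gives the converse.

Now let both sets be collinear, one of them with exactly two elements, and let $(F,G)$ be $0$-unanimous. Let $\mathcal W$ consist of the nonempty $S$ with $\alpha_F(S)=\alpha_G(S)=0$. This family is closed under supersets. For nonempty proper $S$ it contains at least one of $S$ and $S^c$ by Step~1 above, and at most one by \eqref{eq:sum}. It is thus a majority system.

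Fix $\bP$ and $S\in\mathcal W$. Give the members of $S$ a tie-breaker $u$ and the others a tie-breaker $v\neq u$, so that $\upsilon^0=u$. By \eqref{eq:hull}, $\mu_0=\sum_n\lambda_n\mu_n$. The second marginal forces $\lambda_n=0$ outside $S$, and the first then gives $F(\bP)\in\conv\{P^n:n\in S\}$. Hence $F$ is the $\mathcal W$-median. By the symmetric argument, so is $G$.

Conversely, let $F$ and $G$ be $\mathcal W$-medians, and suppose $|\Omega_0|=2$. In any situation, the holders of one of the two tie-breakers, say $u$, form a coalition $S\in\mathcal W$. Then $\upsilon^0=u$ and $P^0=\sum_{n\in S}\lambda_nP^n$ for some weights. So $\mu_0=\sum_{n\in S}\lambda_n\mu_n$, and Lemma~\ref{lem:dual} applies. The case $|\Delta_0|=2$ is symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\textbf{Part (i).} Partition $[0,1]$ into nondegenerate intervals $I_1,\ldots,I_N$, and let $\upsilon^n$ be uniform on $I_n$. The weights $\pi_n=\upsilon^0(I_n)$ do not depend on $\bP$. Given $\bP$ and $T\subseteq\{1,\ldots,M\}$, define
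\[
g(m,\gamma)=-\operatorname{sgn}\big(P^0(T)-P^n(T)\big)\,\big(\one_T(m)-P^n(T)\big)\quad\text{for }\gamma\in I_n .
\]
This function has at most two distinct sections, and $\mu_n(g)=0$ for $n\geq1$. Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:avg}
\sum_n\pi_n\,|P^0(T)-P^n(T)|\leq\eps\quad\text{for all }\bP\text{ and }T.
\end{equation}
Let the members of $S$ hold $e_1$ and the others $e_2$. Write $p=P^0_1$ and $\pi(S)=\sum_{n\in S}\pi_n$. With $T=\{1\}$, \eqref{eq:avg} becomes
\begin{equation}\label{eq:two}
\pi(S)(1-p)+(1-\pi(S))p\leq\eps .
\end{equation}
In particular, $\min\{\pi(S),1-\pi(S)\}\leq\eps$ and $\min\{p,1-p\}\leq\eps$.

We claim that some $\pi_n$ exceeds $1/2$. Suppose not. Under the first hypothesis every $\pi_n$ is then at most $\eps<1/3$. Some partial sum $\pi_1+\cdots+\pi_k$ therefore lies in $[1/3,2/3]$, contrary to \eqref{eq:two}.

Under the second hypothesis all menus are available. For a profile $P^n=e_{j(n)}$, apply Lemma~\ref{lem:dual}(b) to $g(m,\gamma)=\one_{\{j(n)\}}(m)-1$ for $\gamma\in I_n$. This gives
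\begin{equation}\label{eq:colour}
1-\sum_n\pi_nP^0_{j(n)}\leq\eps,
\end{equation}
an inequality valid for every $\eps$-unanimous rule on the unrestricted domain, whatever $\eps$ and $M$. Let $k$ be the first index with $\pi_1+\cdots+\pi_k>1/2$. Put $j(n)=1,2,3$ according as $n<k$, $n=k$, $n>k$. Each of the three groups has weight at most $1/2$, so \eqref{eq:colour} gives $\eps\geq1/2$, a contradiction. This proves the claim.

Fix $n$ with $\pi_n>1/2$. By \eqref{eq:two}, $\pi_n\geq1-\eps$, and \eqref{eq:avg} yields $\delta_n(F)\leq\eps/(1-\eps)$.

For $S=\{n\}$, the left side of \eqref{eq:two} equals $\frac12-2(\pi_n-\frac12)(p-\frac12)$. Hence $p>1/2$, and so $p\geq1-\eps$. At this profile everyone but $n$ holds $e_2$, and $d(P^0,e_2)\geq1-\eps$. Combine it with an arbitrary $\Phi$ and apply Lemma~\ref{lem:product} to the coalition $\{n\}^c$. We obtain $d(G(\Phi),\upsilon^n)\leq\eps/(1-\eps)$.

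\medskip\noindent\textbf{Part (ii).} Put $r=\eps/(1-\eps)$ and $Q=(1-r)e_1+re_2$. Let $G(\Phi)=(1-\eps)\upsilon^1+\eps\upsilon^2$. Let $F(\bP)=Q$ if $(P^1,P^2)=(e_1,Q)$, and $F(\bP)=P^1$ otherwise. In these two cases, respectively,
\[
\mu_0-(1-\eps)(1-r)\mu_1-\eps\mu_2=\eps\,e_2\times\upsilon^1,\qquad\mu_0-(1-\eps)\mu_1=\eps\,P^1\times\upsilon^2 .
\]
By Lemma~\ref{lem:dual} the rule is $\eps$-unanimous. It has $\delta_1(F)=r$, and $\delta_n(F)=1$ for $n\neq1$. For the statement about $G$, exchange the roles of $F$ and $G$, with two mutually singular tie-breakers in place of $e_1$ and $e_2$.

\medskip\noindent\textbf{Part (iii).} Let $F$ be the median of $P^1,P^2,P^3$, and let $G$ be the average of $\upsilon^1,\upsilon^2,\upsilon^3$. Then $\delta_n(F)=1$ for all $n$. Write $p_n=P^n_1$ and relabel so that $p_1\leq p_2\leq p_3$. Put $c_2=1$, and choose $c_1,c_3\in[0,1]$ with $c_1(1-p_1)=1-p_2$ and $c_3p_3=p_2$. Then $\|P^2-c_1P^1\|\leq p_2$ and $\|P^2-c_3P^3\|\leq1-p_2$. Hence
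\[
\Big\|\mu_0-\frac13\sum_{n=1}^3c_n\mu_n\Big\|\leq\frac13\sum_{n=1}^3\|P^2-c_nP^n\|\leq\frac13,
\]
and Lemma~\ref{lem:dual} applies.

\medskip\noindent\textbf{Part (iv).} Let $G(\Phi)=\upsilon^1$. Let $F(\bP)=\frac23e_1+\frac13e_2$ if $(P^1,P^2)=(e_1,e_2)$, and $F(\bP)=P^1$ otherwise. Then $\delta_n(F)>0$ for all $n$, and \eqref{eq:U} needs checking only in the first case.

Suppose individuals $1$ and $2$ both choose $x$ from $\{x,y\}$ with probability at least $1/2$. Then $x$ is at least as good as $y$ at $\beta_1$ and at $\beta_2$. If it is strictly better at $\beta_1$, the planner chooses it with probability at least $2/3$. If the two tie at $\beta_1$, then $\upsilon^1$ breaks the tie in favor of $x$ with probability at least $1/2$. The planner then chooses $x$ with probability at least $1/2$ at both $\beta_1$ and $\beta_2$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

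With a common tie-breaker, Lemma~\ref{lem:dual} shows that the condition is equivalent to
\begin{equation}\label{eq:conv}
F(\bP)\in\conv\{P^1,\ldots,P^N\}\quad\text{for all }\bP .
\end{equation}
(The necessity of \eqref{eq:conv} is also the first step of Ma's proof.) The functions in (i) satisfy \eqref{eq:conv}. So do those in (ii), since monotonicity places $\sum_n\phi_n(p_n)$ between $\min_np_n$ and $\max_np_n$.

Conversely, assume \eqref{eq:conv}, so that $F(Q,\ldots,Q)=Q$. Fix $n$, and change his entry in this profile from $Q$ to $P\neq Q$. Separability and \eqref{eq:conv} give
\begin{equation}\label{eq:parallel}
f_n(P)-f_n(Q)=\ell(P,Q)(P-Q),\qquad\ell(P,Q)=\ell(Q,P)\in[0,1].
\end{equation}

If $M=2$, let $\phi_n(p)$ be the first coordinate of $f_n(p,1-p)-f_n(0,1)$. It is nondecreasing by \eqref{eq:parallel}. The two identities in (ii) follow from separability and $F(Q,\ldots,Q)=Q$.

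If $M\geq3$, we use the classical argument that a map preserving all directions is a dilatation. For noncollinear $P,Q,R$, \eqref{eq:parallel} gives
\[
\ell(P,Q)(P-Q)+\ell(Q,R)(Q-R)=\ell(P,R)\big((P-Q)+(Q-R)\big),
\]
so the three coefficients are equal. If $P,Q,R$ are distinct and collinear, take $Z\in\Delta$ off their line. Then $\ell(P,Q)=\ell(P,Z)=\ell(P,R)$. Any two pairs sharing a point thus have the same coefficient, so $\ell$ is a constant $\lambda_n\geq0$. It follows that $F(\bP)=Q+\sum_n\lambda_n(P^n-Q)$. Taking every $P^n$ equal to some $P\neq Q$ gives $\sum_n\lambda_n=1$. \qed

\subsection{Proof of Proposition~\ref{prop:anon}}

Assign $e_m$ to $N_m$ individuals, where $\sum_mN_m=N$ and each $N_m\leq\lceil N/M\rceil$. By anonymity, $P^0$ is the same for all permutations of this profile. Averaging \eqref{eq:colour} over the permutations gives
\[
\eps\geq1-\sum_m\frac{N_m}{N}P^0_m\geq1-\frac{\lceil N/M\rceil}{N}.
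\]

For the linear rule with equal weights, put $c_n=\min\{P^0_m/P^n_m:P^n_m>0\}$, and let $\bar c$ be the average of the $c_n$. The measure
\[
\mu_0-\frac1N\sum_nc_n\mu_n=\frac1N\sum_n(P^0-c_nP^n)\times\upsilon^n
\]
is nonnegative, so its norm is $1-\bar c$. Each $c_n$ is at least $1/N$, and hence $\bar c\geq1/N$. By convexity,
\[
\frac1{\bar c}\leq\frac1N\sum_n\frac1{c_n}\leq\frac1N\sum_n\ \sum_{m:P^0_m>0}\frac{P^n_m}{P^0_m}\leq M .
\]
Thus $\bar c\geq1/\min\{M,N\}$, and Lemma~\ref{lem:dual} completes the proof. \qed

\end{document}
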